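# Cube-Root Mixing of the Discrete Metropolis-Adjusted Langevin Algorithm under Smoothness and a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension dependence of the discrete Metropolis-adjusted Langevin algorithm (DMALA) on $\{-1,1\}^d$. The target is assumed to have bounded local fields, a Hessian of bounded operator norm, and a Poincaré inequality with constant $\gamma$. From a warm start, DMALA then mixes in $\tilde O(d^{1/3}/\gamma)$ iterations, and the exponent $1/3$ is optimal. We need no product structure, no limit on the order of the interactions, and no assumption on third derivatives. By contrast, a Hessian bound on $\mathbb R^d$ only gives the exponent $1/2$. We also show that every locally balanced flip rule other than the square root needs $\Omega(d^{1/2})$ iterations on some Ising model.

## 1 Introduction

This paper asks how many gradient evaluations a discrete Langevin sampler needs when the coordinates of the target interact. Locally balanced proposals [Zan20] and their gradient-based versions [GSH+21] are standard tools for discrete energy-based models. A chain that changes one coordinate per iteration needs $\Omega(d)$ iterations even for the uniform distribution. DMALA [ZLL22, RG22] instead uses one gradient to propose many flips at once. For product targets, the scaling limit of Sun, Dai and Schuurmans [SDS22] shows that a closely related sampler can afford about $d^{2/3}$ flips per iteration. This predicts a mixing time of order $d^{1/3}$.

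To our knowledge, the prediction has remained open for interacting targets. Existing results give uniform ergodicity through a global minorization [PBHZ24], or Wasserstein contraction when interactions are weak [BS25, GSB26]. The continuous theory suggests that the prediction could fail. MALA on $\mathbb R^d$ also scales as $d^{1/3}$ on regular product targets [RR98], but under Hessian bounds alone its optimal exponent is $1/2$ [CLA+21, WSC22, CG23].

We prove that the prediction holds on the hypercube, and that it holds only for the square-root balancing function. The proof has three parts. First, a Hessian bound on the hypercube turns out to control the third derivative in Frobenius norm, which bounds the fluctuations of the log-acceptance ratio. Second, we write the conditional mean of that ratio as a discrete divergence plus a small error. Its moments then follow from the integration-by-parts recursion used for MALA in [CG23], in the exchangeable-pair form of [Cha07]. Third, we transfer the Poincaré inequality to the Metropolis chain by smoothing test functions, in the spirit of [Led94].

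## 2 Preliminaries

This section fixes the notation, the algorithm and the assumptions. Throughout, $d\ge4$, $\Omega=\{-1,1\}^d$, and $x^j$ is $x$ with coordinate $j$ flipped. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.1 Markov chain basics

Let $T$ be a kernel that is reversible for $\pi$. Its Dirichlet form is $\mathcal E(\varphi)=\langle\varphi,(I-T)\varphi\rangle_\pi$, and its spectral gap is $\inf_\varphi\mathcal E(\varphi)/\mathrm{Var}_\pi\varphi$. Its lazy version is $P=(I+T)/2$.

An initial law $\pi_0$ is *$M$-warm* if $\pi_0\le M\pi$. The mixing time $\tau_{\rm mix}(\epsilon,\pi_0)$ is the least $n$ with $d_{\rm TV}(\pi_0P^n,\pi)\le\epsilon$.

### 2.2 Multilinear extensions

We identify a scalar or vector function $\Phi$ on $\Omega$ with its multilinear extension. Thus $\partial_j\Phi$ does not depend on coordinate $j$, and $\Phi(x^j)-\Phi(x)=-2x_j\partial_j\Phi(x)$.

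For $z\in[-1,1]^d$, let $\nu_z$ be the product law on $\Omega$ with mean $z$. Then $\Phi(z)=\mathbb E_{\nu_z}\Phi$, so norm bounds on $\Omega$ extend to $[-1,1]^d$. The expansion
$$\Phi(y)=\sum_{S\subseteq[d]}\partial_S\Phi(z)\prod_{j\in S}(y_j-z_j)$$
is orthogonal under $\nu_z$. It gives
$$\mathbb E_{\nu_z}|\Phi|^2=\sum_S|\partial_S\Phi(z)|^2\prod_{j\in S}(1-z_j^2),\qquad \mathrm{Var}_{\nu_z}\Phi\le\sum_j(1-z_j^2)\,\mathbb E_{\nu_z}|\partial_j\Phi|^2. \tag{1}$$

### 2.3 DMALA basics

Let $\pi\propto e^{-f}$, $g=\nabla f$ and $H=\nabla^2f$. The matrix $H$ has zero diagonal, and $\pi(x^j)/\pi(x)=e^{2x_jg_j(x)}$. For a step size $h\in(0,1]$, set
$$r_j(x)=he^{x_jg_j(x)},\qquad p_j(x)=\frac{r_j(x)}{1+r_j(x)}.$$
The proposal $Q_x$ flips each coordinate $j$ independently with probability $p_j(x)$. Equivalently, with $h=e^{-2/\alpha}$,
$$Q_x(y)\propto\exp\Big(-\tfrac12\langle g(x),y-x\rangle-\tfrac1{2\alpha}|y-x|^2\Big).$$
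Its mean $m=m(x)$ has coordinates $m_j=x_j(1-2p_j)$. We write $\mathbb E_x$ and $\mathrm{Var}_x$ for the mean and variance over $y\sim Q_x$.

DMALA accepts $y$ with probability $\mathcal A(x,y)=\min\{1,e^{\Delta(x,y)}\}$. Writing $W(x)=\sum_j\log(1+r_j(x))$ for $x\in\Omega$, we have
$$\Delta(x,y):=\log\frac{\pi(y)Q_y(x)}{\pi(x)Q_x(y)}=f(x)-f(y)+\tfrac12\langle y-x,g(x)+g(y)\rangle+W(x)-W(y). \tag{2}$$

More generally, a *balancing function* is a positive function $G$ with $G(t)=tG(1/t)$ and $G(1)=1$. It defines a Metropolis chain through the odds $r_j(x)=hG(\pi(x^j)/\pi(x))$. DMALA is the case $G(t)=\sqrt t$, and Barker's rule is $G(t)=2t/(1+t)$.

### 2.4 Assumptions on the target

- The target is *$L$-smooth* if $\|g(x)\|_\infty\le L$ and $\|H(x)\|\le L$ for all $x\in\Omega$.
- It satisfies the *Poincaré inequality* with constant $\gamma\in(0,1]$ if, for every $\varphi$,
$$\gamma\,\mathrm{Var}_\pi\varphi\le\mathbb E_\pi\sum_j(\varphi(x^j)-\varphi(x))^2.$$
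This holds whenever Glauber dynamics has spectral gap at least $\gamma/d$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$. Smoothness gives
$$ch\le p_j\le r_j\le Ch,\qquad 1-p_j\ge c,\qquad |m-x|\le Ch\sqrt d,\qquad \pi(x^j)\le C\pi(x).$$

## 3 Main results

**Theorem 1.** *Let $\pi$ be $L$-smooth with Poincaré constant $\gamma$. There are $c_0,c_1,c_2>0$, depending only on $L$, such that the following hold.*

*(a) Let $\epsilon\in(0,1)$, let $\pi_0$ be $M$-warm, and put $\ell=2\lceil c_1\log\frac{dM}{\gamma\epsilon}\rceil$. Lazy DMALA with $h=c_0(d\ell^2)^{-1/3}$ satisfies*
$$\tau_{\rm mix}(\epsilon,\pi_0)\le c_2\,\frac{d^{1/3}\ell^{5/3}}{\gamma}\log\frac{2M}\epsilon .$$

*(b) If $h\le c_0/(\sqrt d\log d)$, the spectral gap of DMALA is at least $h\gamma/c_2$.*

**Theorem 2.** *Each of the following holds for one target and one $2$-warm start $\pi_0$, simultaneously for all $h\in(0,1]$.*

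*(a) For a product target with $L=\gamma=1$, DMALA has $\tau_{\rm mix}(1/4,\pi_0)\ge cd^{1/3}$ and spectral gap at most $C\sqrt{(\log d)/d}$.*

*(b) Let $G$ be a balancing function other than $\sqrt t$. For an Ising target, the chain defined by $G$ has $\tau_{\rm mix}(1/4,\pi_0)\ge c\sqrt d$. Here $L,\gamma,c$ depend only on $G$.*

*(c) For a product target with $H=0$, $\gamma=1$ and $\|g\|_\infty\le\lceil\log d\rceil$, DMALA has $\tau_{\rm mix}(1/4,\pi_0)\ge c\sqrt{d/\log d}$, with $c$ universal.*

Part (a) of Theorem 2 shows that both exponents in Theorem 1 are optimal. Part (b) contrasts with single-flip proposals on binary product targets, where Barker's rule is best [Zan20]. It also contrasts with regular product targets on $\mathbb R^d$, where smooth balancing functions share the exponent $1/3$ [LZ22, VLZ23]. Part (c) shows that the bound on the local fields cannot simply be dropped.

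As an example, bounded-degree Ising models with bounded fields in the interior of the tree-uniqueness region have $L=O(1)$ and $\gamma=\Omega(1)$ [CLV21]. DMALA therefore mixes on them in $\tilde O(d^{1/3})$ iterations from a warm start.

The theorem has some limits. It concerns the gradient of the multilinear extension, that is, the exact flip differences. The field bound excludes the Sherrington–Kirkpatrick model. We count gradient evaluations and make no claim about optimal parallel depth, for which see [LY22, Lee23].

To prove Theorem 1, define
$$D(x)=\mathbb E_x\Delta(x,y),\qquad \rho_k(x,y)=\Delta(x^k,y)-\Delta(x,y).$$
The first lemma controls the fluctuations of $\Delta$ at every state.

**Lemma 1.** *The function $\rho_k(x,y)$ does not depend on $y_k$. For every $x\in\Omega$,*
$$\sum_k\mathbb E_x\rho_k(x,y)^2\le Ch^2d\log^2d,\qquad \mathrm{Var}_x\Delta(x,y)\le Ch^3d\log^2d.$$

The second controls the conditional mean, which is much smaller at typical states than in the worst case.

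**Lemma 2.** *Let $h\le c$. Then $|D|\le Ch^2d$ on $\Omega$. For every even $\ell\ge2$,*
$$(\mathbb E_\pi D^\ell)^{1/\ell}\le C\big(h^3d+\sqrt{\ell h^3d\log d}\big).$$

The usual transition-overlap argument is too weak here, because proposals from adjacent vertices share only $O(h)$ of their mass. The third lemma replaces it. Write $\mathrm{osc}\,\varphi=\max\varphi-\min\varphi$.

**Lemma 3.** *Suppose $h^3d\log^2d\le c$, and let $\Xi=\{x:D(x)\ge-1\}$. For every $\ell\ge1$ and every $\varphi$,*
$$\mathrm{Var}_\pi\varphi\le\frac{C\ell}{h\gamma}\mathcal E(\varphi)+\frac C\gamma\Big(d\,\pi(\Xi^c)+\frac{e^{-\ell}}h\Big)(\mathrm{osc}\,\varphi)^2 .$$
*If $h\sqrt d\log d\le c$, then $\mathrm{Var}_\pi\varphi\le C\mathcal E(\varphi)/(h\gamma)$.*

*Proof of Theorem 1.* Part (b) is the last assertion of Lemma 3.

For part (a), take $c_1\ge1$, so that $\ell\ge\log d$. Choose $c_0$ small enough that Lemma 3 applies and Lemma 2 gives $(\mathbb E_\pi D^\ell)^{1/\ell}\le1/e$. Markov's inequality gives $\pi(\Xi^c)\le e^{-\ell}$. Therefore
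$$\mathrm{Var}_\pi\varphi\le R\,\mathcal E(\varphi)+\zeta(\mathrm{osc}\,\varphi)^2,\qquad R=\frac{C\ell}{h\gamma}\ge1,\qquad\zeta=\frac{Cd\ell e^{-\ell}}\gamma .$$
Now choose $c_1$ large enough that $\zeta M^2\le\epsilon^2$.

The density $\varphi_n=P^n(\pi_0/\pi)$ takes values in $[0,M]$. Put $v_n=\mathrm{Var}_\pi\varphi_n$, so that $v_0\le M$. Since $0\preceq P\preceq I$,
$$v_{n+1}\le v_n-\tfrac12\mathcal E(\varphi_n)\le v_n-\frac{v_n-\epsilon^2}{2R}.$$
Hence $v_n\le Me^{-n/(2R)}+\epsilon^2$. The total variation distance is at most $\sqrt{v_n}/2$, so $n=\lceil2R\log(M/\epsilon^2)\rceil$ iterations suffice. ∎

## 4 Acceptance rate control

This section proves Lemmas 1 and 2, using two results whose proofs are in Section 6.

### 4.1 Intermediate results

**Lemma 4.** *If $\|H\|\le L$ on $\Omega$, then for all $z,z'\in[-1,1]^d$ and $t\in(0,1]$,*
$$\|\nabla^3f(z)\|_F\le L\sqrt{2d}\,(1+\log d),\qquad \|H(z)-H(z')\|_F\le4L\sqrt{td}+\frac{L|z-z'|}{\sqrt t}.$$

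For the next lemma, fix $x\in\Omega$ and put $m_s(x)=x+s(m(x)-x)$. Let $A$ be the matrix with zero diagonal and entries $A_{jk}=p_j(x^k)-p_j(x)$ for $j\ne k$. Let $K=-2\,\mathrm{diag}(x)A$.

**Lemma 5.** *The following hold, with $\Phi:\Omega\to\mathbb R$ arbitrary.*

*(a) $\|A\|\le Ch$, and $|\nabla W|\le Ch\sqrt d$ on $[-1,1]^d$.*

*(b) $Q_{x^k}/Q_x=\lambda_k\Lambda_k$, where $\lambda_k$ depends only on $y_k$, $\Lambda_k$ does not depend on $y_k$, and $\mathbb E_x\lambda_k=\mathbb E_x\Lambda_k=1$. With $q=\max\{4,c\log(1/h)\}$,*
$$\lambda_k\le Ch+Ch^{-1}\mathbf 1\{y_k\ne x_k\},\qquad \mathbb E_x\Lambda_k^q\le C.$$

*(c) $\sum_k(\mathbb E_{x^k}\Phi-\mathbb E_x\Phi)^2\le Ch^{-1}\mathrm{Var}_x\Phi$.*

*(d) For $s\in[0,1]$ and $z=m_s(x)$, we have $\sum_k(\Phi(z+sKe_k)-\Phi(z))^2\le Ch\,\mathrm{Var}_{\nu_z}\Phi$.*

### 4.2 Proof of Lemma 1

Substitute $f(x^k)=f(x)-2x_kg_k(x)$ and $g(x^k)=g(x)-2x_kH(x)e_k$ into (2). This gives
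$$\rho_k(x,y)=x_k\big[g(y)-g(x)-H(x)(y-x)\big]_k-2x_k\partial_kW(x). \tag{3}$$
The right side does not depend on $y_k$, because $g_k(y)$ does not and $H_{kk}=0$.

Write $g(y)=\sum_{n\ge0}g^{(n)}(y)$, where $g^{(n)}$ is homogeneous of degree $n$ in $y-m$. These terms are orthogonal under $Q_x$. Moreover,
$$g^{(0)}=g(m),\qquad g^{(1)}=H(m)(y-m),\qquad H(y)(y-m)=\sum_nng^{(n)}.$$
By (1), Lemma 4 and $1-m_j^2\le Ch$,
$$\sum_nn(n-1)\mathbb E_x|g^{(n)}|^2=\sum_{j\ne k}(1-m_j^2)(1-m_k^2)\,\mathbb E_x|\partial_j\partial_kg|^2\le Ch^2d\log^2d. \tag{4}$$

The two Taylor remainders decompose as
$$\begin{aligned}
g(y)-g(x)-H(x)(y-x)&=\sum_{n\ge2}g^{(n)}+\big[g(m)-g(x)-H(x)(m-x)\big]+(H(m)-H(x))(y-m),\\
g(x)-g(y)-H(y)(x-y)&=\sum_{n\ge2}(n-1)g^{(n)}+\big[g(x)-g(m)+H(y)(m-x)\big].
\end{aligned}$$
Both sums are controlled by (4). Each bracket has norm at most $2L|m-x|\le Ch\sqrt d$. The last term in the first line has second moment at most
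$$Ch\|H(m)-H(x)\|_F^2\le Ch^2d,$$
by Lemma 4 with $t=h$. Together with (3) and Lemma 5(a), these bounds give
$$\sum_k\mathbb E_x\big[\rho_k(x,y)^2+\rho_k(y,x)^2\big]\le Ch^2d\log^2d.$$
Since $\Delta$ is antisymmetric, $\Delta(x,y^k)-\Delta(x,y)=-\rho_k(y,x)$. The variance bound now follows from (1). ∎

### 4.3 Proof of Lemma 2

Let $\kappa=\frac12(\delta_0+\delta_1)-\mathrm{Leb}_{[0,1]}$. This signed measure annihilates affine functions of $s$. The map $y\mapsto\langle y-x,g(y)\rangle$ is multilinear, so taking the expectation of (2) amounts to replacing $y$ by $m$. Therefore
$$D=\langle m-x,v\rangle=-2\sum_jx_jp_jv_j,\qquad v=\int g(m_s)\,\kappa(ds)-\int_0^1\nabla W(m_s)\,ds. \tag{5}$$
We have $|g(m_s)-g(x)|\le Ch\sqrt d$, so Lemma 5(a) gives $|v|\le Ch\sqrt d$. This proves $|D|\le Ch^2d$.

**Removing the dependence of $v_j$ on $x_j$.** Fix $j$ and $s$, and put $z=m_s(x)$ and $z'=m_s(x^j)$. Then
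$$z_j-z'_j=2x_j\big(1-sp_j(x)-sp_j(x^j)\big),\qquad\text{so}\qquad \frac1{z_j-z'_j}=\frac{x_j}2+O(h).$$
The point $z+sKe_j$ has $j$-th coordinate $z_j$ and agrees with $z'$ elsewhere. For a multilinear function $\Phi$, define
$$U_j^{\Phi,s}(x)=\partial_j\Phi(z)+\frac{\Phi(z+sKe_j)-\Phi(z)}{z_j-z'_j}=\frac{\Phi(z_j,z'_{-j})-\Phi(z'_j,z_{-j})}{z_j-z'_j}.$$
The last expression is unchanged when $x$ and $x^j$ are exchanged. Hence
$$u_j=\int U_j^{f,s}\,\kappa(ds)-\int_0^1U_j^{W,s}\,ds$$
does not depend on $x_j$. We claim that
$$|u-v|\le Ch^2\sqrt d. \tag{6}$$

For the term involving $f$, Taylor's formula and $\|K\|\le Ch$ give
$$f(z+sKe_j)-f(z)=s(K^\top g(z))_j+O(h^2).$$
We also have $|K^\top(g(z)-g(x))|\le Ch^2\sqrt d$ and $|K^\top g(x)|\le Ch\sqrt d$. It follows that
$$\Big|U^{f,s}-g(z)-\frac s2\,\mathrm{diag}(x)K^\top g(x)\Big|\le Ch^2\sqrt d.$$
The term linear in $s$ vanishes on integration against $\kappa$.

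For the term involving $W$, (1) and Lemma 5(a) give $\mathrm{Var}_{\nu_z}W\le Ch^3d$. Lemma 5(d) then gives $|U^{W,s}-\nabla W(z)|^2\le Ch^4d$. This proves (6).

Since $|p_j-r_j|\le Ch^2$, equations (5) and (6) give, at every $x$,
$$\Big|D+2\sum_jx_jr_ju_j\Big|\le Ch^3d,\qquad |u|\le Ch\sqrt d. \tag{7}$$

**The differences of $D$.** Write $D^j(x)=D(x^j)$. Because $\rho_j$ does not depend on $y_j$,
$$D^j-D=\mathbb E_x[\Lambda_j\rho_j(x,y)]+\big(\mathbb E_{x^j}-\mathbb E_x\big)\Delta(x,\cdot).$$
Apply Cauchy–Schwarz and Lemma 5(b) to the first term, and Lemma 5(c) to the second. Lemma 1 then yields
$$\sum_j(D^j-D)^2\le Ch^2d\log^2d. \tag{8}$$

**Summation by parts.** Both $\pi(x)r_j(x)$ and $u_j(x)$ are invariant under $x\mapsto x^j$. Thus
$$2\,\mathbb E_\pi[x_jr_ju_jD^{\ell-1}]=\mathbb E_\pi\big[x_jr_ju_j\big(D^{\ell-1}-(D^j)^{\ell-1}\big)\big].$$
For even $\ell$, convexity of $t\mapsto t^{\ell-2}$ gives
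$$|a^{\ell-1}-b^{\ell-1}|\le\tfrac{\ell-1}2\,|a-b|\,(a^{\ell-2}+b^{\ell-2}).$$
Using the invariance once more, followed by (7) and (8), we obtain
$$\begin{aligned}
\mathbb E_\pi D^\ell&\le Ch^3d\,\mathbb E_\pi|D|^{\ell-1}+(\ell-1)\,\mathbb E_\pi\Big[D^{\ell-2}\sum_jr_j|u_j||D^j-D|\Big]\\
&\le Ch^3d\,\mathbb E_\pi|D|^{\ell-1}+C\ell h^3d\log d\;\mathbb E_\pi D^{\ell-2}.
\end{aligned}$$
By Hölder's inequality, $w=(\mathbb E_\pi D^\ell)^{1/\ell}$ satisfies $w^2\le Ch^3d\,w+C\ell h^3d\log d$. Solving for $w$ completes the proof. ∎

## 5 Transfer of the Poincaré inequality

This section proves Lemma 3. Define
$$b_x(y)=\sqrt{\mathcal A(x,y)},\qquad \psi(x)=\frac{\mathbb E_x[b_x^2\varphi]}{\mathbb E_xb_x^2},\qquad F_x=b_x\cdot(\varphi-\psi(x)),\qquad V(x)=\mathbb E_xF_x^2.$$
Then $\mathbb E_x[b_xF_x]=0$. Both $|F_x|$ and $\mathrm{osc}\,\psi$ are at most $\mathrm{osc}\,\varphi$. Also,
$$2\mathcal E(\varphi)=\mathbb E_\pi V+\mathbb E_\pi\big[(\varphi(x)-\psi(x))^2\,\mathbb E_xb_x^2\big]. \tag{9}$$
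We will apply the Poincaré inequality to $\psi$.

**Simultaneous acceptance from adjacent states.** Let $z\in\Xi$. By Lemma 1 and the condition on $h$, we have $\mathrm{Var}_z\Delta(z,y)\le1/2$. Chebyshev's inequality gives $Q_z(\Delta(z,y)\ge-2)\ge1/2$. In particular, $\mathbb E_zb_z^2\ge c$.

Use the factorization in Lemma 5(b) at $z$. When $y_k=z_k$,
$$e^{\rho_k(z,y)}=r_k(y)\,\frac{\pi(z)}{\pi(z^k)}\,\frac1{\lambda_k\Lambda_k}\ge\frac c{\Lambda_k}.$$
Neither $\rho_k$ nor $\Lambda_k$ depends on $y_k$, so the inequality holds for every $y$. Since $Q_z(\Lambda_k>4)\le1/4$, we conclude that
$$\mathbb E_z[b_zb_{z^k}]\ge c\qquad\text{for all }z\in\Xi\text{ and all }k. \tag{10}$$

**The differences of $\psi$.** Fix $x$ and $k$, and put $z=x^k$. We have $b_zb_x(\psi(z)-\psi(x))=b_zF_x-b_xF_z$ and $\mathbb E_z[b_zF_z]=0$. Therefore
$$\mathbb E_z[b_zb_x]\,(\psi(z)-\psi(x))=\underbrace{\mathbb E_z[b_xF_x]}_{I_{1k}}+\underbrace{\mathbb E_z[(b_z-b_x)F_z]}_{I_{2k}}+\underbrace{\mathbb E_z[(b_z-b_x)F_x]}_{I_{3k}}. \tag{11}$$
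Note that $|b_z-b_x|\le\min\{1,|\rho_k(x,y)|\}$ and $\rho_k(z,y)=-\rho_k(x,y)$. Put
$$w_k(x)=h^2+\mathbb E_x\min\{1,\rho_k(x,y)^2\}.$$
Lemma 1 gives
$$h^2\le w_k\le2,\qquad\sum_kw_k\le Ch^2d\log^2d\le C/h. \tag{12}$$

*The first term.* Lemma 5(c), applied to $\Phi=b_xF_x$, gives $\sum_kI_{1k}^2\le CV(x)/h$.

*The second term.* Cauchy–Schwarz gives $I_{2k}^2\le w_k(x^k)V(x^k)$. Changing variables $x\mapsto x^k$ and using (12), we get
$$\mathbb E_\pi\sum_kI_{2k}^2\le C\,\mathbb E_\pi V/h.$$

*The third term.* Under $Q_x$, the factor $\lambda_k$ has mean one and is independent of $(\Lambda_k,\rho_k)$. By Cauchy–Schwarz and then Hölder's inequality,
$$I_{3k}^2\le\mathbb E_x[\Lambda_k^2\min\{1,\rho_k^2\}]\;\mathbb E_x[\lambda_kF_x^2]\le Cw_k^{1-2/q}\,\mathbb E_x[\lambda_kF_x^2].$$
The choice of $q$ gives $w_k^{-2/q}\le h^{-4/q}\le C$. Put $X=\sum_kw_k(x)\mathbf 1\{y_k\ne x_k\}$. The bound on $\lambda_k$ now yields
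$$\sum_kI_{3k}^2\le Ch^{-1}\mathbb E_x[(1+X)F_x^2].$$
By independence and (12), $\mathbb E_xe^X\le\exp(Ch\sum_kw_k)\le C$. Since $X\le\ell+e^{X-\ell}$,
$$\sum_kI_{3k}^2\le Ch^{-1}\big(\ell V(x)+e^{-\ell}(\mathrm{osc}\,\varphi)^2\big).$$

**Conclusion.** Use (10) and (11) when $x^k\in\Xi$. Otherwise use $|\psi(x^k)-\psi(x)|\le\mathrm{osc}\,\varphi$. The Poincaré inequality gives
$$\gamma\,\mathrm{Var}_\pi\psi\le\frac{C\ell}h\mathbb E_\pi V+C\Big(d\,\pi(\Xi^c)+\frac{e^{-\ell}}h\Big)(\mathrm{osc}\,\varphi)^2.$$
By (9), we have $\mathbb E_\pi V\le2\mathcal E(\varphi)$ and
$$\mathbb E_\pi(\varphi-\psi)^2\le C\mathcal E(\varphi)+\pi(\Xi^c)(\mathrm{osc}\,\varphi)^2.$$
The first assertion follows from $\mathrm{Var}_\pi\varphi\le2\mathrm{Var}_\pi\psi+2\mathbb E_\pi(\varphi-\psi)^2$.

If $h\sqrt d\log d\le c$, then $\Xi=\Omega$ by Lemma 2, and $X\le1$ by (12). The same argument then applies with $\ell=1$ and no oscillation terms. ∎

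## 6 Proof of results in Section 4.1

*Proof of Lemma 4.* Let $u$ be vector-valued and multilinear, with $|u|\le B$ on $\Omega$. For $s\in[0,1)$ we have $1-s^2z_j^2\ge1-s$. Hence (1) gives
$$\|\nabla u(sz)\|_F\le\frac B{\sqrt{1-s}},\qquad\|\nabla^2u(sz)\|_F\le B\min\Big\{d,\frac{\sqrt2}{1-s}\Big\}. \tag{13}$$
The bound $Bd$ holds because $|\partial_j\partial_ku|\le B$.

Take $u(z)=H(z)z$. This function is multilinear because column $j$ of $H$ does not depend on $z_j$, and we may take $B=L\sqrt d$. Direct differentiation shows that
$$\frac d{ds}\big[sH(sz)\big]=(\nabla u)(sz),\qquad\frac d{ds}\big[s^2\nabla^3f(sz)\big]=s(\nabla^2u)(sz).$$
Integrate the second identity over $[0,1]$ and apply (13). The first claim follows from
$$\int_0^1\min\{d,(1-s)^{-1}\}\,ds=1+\log d.$$

Integrating the first identity over $[1-t,1]$ gives
$$\|H(z)-(1-t)H((1-t)z)\|_F\le2L\sqrt{td},$$
and the same holds for $z'$. Next apply (13) to $w\mapsto H(w)(z-z')$. This function is bounded by $L|z-z'|$, and its Jacobian is the derivative of $H$ in the direction $z-z'$. Integrating along the segment from $(1-t)z'$ to $(1-t)z$ gives
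$$\|H((1-t)z)-H((1-t)z')\|_F\le L|z-z'|/\sqrt t.$$
The triangle inequality proves the second claim. ∎

*Proof of Lemma 5.* **Part (a).** Let $\sigma(t)$ be either $he^t/(1+he^t)$ or $\log(1+he^t)$. Both satisfy $|\sigma|,|\sigma'|,|\sigma''|\le Ch$ on $[-L,L]$. For $j\ne k$,
$$\sigma(x_jg_j(x^k))-\sigma(x_jg_j(x))=-2\sigma'(x_jg_j(x))\,x_jH_{jk}x_k+O(hH_{jk}^2).$$
The leading terms form a matrix of operator norm at most $Ch$. The remainder matrix has absolute row and column sums at most $ChL^2$, so its operator norm is also at most $Ch$.

The first choice of $\sigma$ gives $\|A\|\le Ch$. For the second choice, $W(x^k)-W(x)$ is the $k$-th column sum plus $O(h)$. This gives $|\nabla W|\le Ch\sqrt d$.

**Part (b).** Let
$$\chi_j=\frac{\mathbf 1\{y_j\ne x_j\}-p_j}{\sqrt{p_j(1-p_j)}}.$$
Then $Q_{x^k}/Q_x=\prod_j(1+a_{jk}\chi_j)$, where $a=\Theta+B$. Here $\Theta$ is diagonal with $\|\Theta\|\le C/\sqrt h$, and $B_{jk}=A_{jk}/\sqrt{p_j(1-p_j)}$, so $\|B\|\le C\sqrt h$.

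Let $\lambda_k$ be the factor with $j=k$, and let $\Lambda_k$ be the product of the others. The two values of $\lambda_k$ are $p_k(x^k)/(1-p_k(x))$ and $(1-p_k(x^k))/p_k(x)$, which gives the stated bound.

Each factor $1+\xi$ of $\Lambda_k$ lies in $[0,C]$ and has mean one. Taylor's formula gives $(1+\xi)^q\le1+q\xi+q^2C^q\xi^2$. Thus
$$\mathbb E_x\Lambda_k^q\le\exp(q^2C^q\|B\|^2).$$
This is bounded when the constant $c$ in the definition of $q$ is small.

**Parts (c) and (d).** We first prove a general inequality. Let the $\chi_j$ be independent, with mean zero and variance one. Let $a=\Theta+B$, where $\Theta$ is diagonal and $B$ has zero diagonal. Suppose $\|\Theta\|\le\theta$, $\|B\|\le\eta$ and $\eta(\theta+\eta)\le C$. We claim that $Z_k=\prod_j(1+a_{jk}\chi_j)$ satisfies
$$\sum_k\mathrm{Cov}(\Phi,Z_k)^2\le C(\theta+\eta)^2\,\mathrm{Var}\,\Phi. \tag{14}$$

It suffices to bound the operator norm of the covariance matrix of the $Z_k$, whose entries are $\Sigma_{kl}=\prod_j(1+a_{jk}a_{jl})-1$. Its diagonal entries are at most $(1+\theta^2)e^{\eta^2}-1\le C(\theta+\eta)^2$.

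Put $N=a^\top a-\Theta^2$, so that $\|N\|\le2\eta(\theta+\eta)$. For $k\ne l$, the numbers $t_j=a_{jk}a_{jl}$ satisfy $\sum_jt_j=N_{kl}$ and $\sum_j|t_j|\le2\theta\eta+\eta^2\le C$. Comparing $\prod_j(1+t_j)$ with $\prod_je^{t_j}$ one factor at a time, and then expanding $e^{N_{kl}}$, gives
$$|\Sigma_{kl}-N_{kl}|\le C\Big(N_{kl}^2+\sum_ja_{jk}^2a_{jl}^2\Big).$$
The sum of the right side over $l\ne k$ is at most
$$C\big(\|N\|^2+\theta^2\eta^2+\eta^2(\theta^2+\eta^2)\big)\le C(\theta+\eta)^2.$$
So the symmetric matrix $\Sigma-N$ has absolute row sums at most $C(\theta+\eta)^2$. This proves (14).

Part (c) is (14) with $\theta=C/\sqrt h$ and $\eta=C\sqrt h$. Part (d) is trivial for $s=0$. For $s>0$, standardize the flip indicators under $\nu_z$. The density of $\nu_{z+sKe_k}$ with respect to $\nu_z$ then has the form $Z_k$, with $\Theta=0$ and
$$B_{jk}=\frac{sA_{jk}}{\sqrt{sp_j(1-sp_j)}}.$$
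Apply (14) with $\theta=0$ and $\eta=C\sqrt h$. ∎

## 7 Proof of Theorem 2

All our targets are products of blocks with one or two coordinates, so the stated Poincaré constants follow by tensorization. The first block is a uniform coordinate $x_1$. We take $\pi_0=\pi(\cdot\mid x_1=1)$, which is $2$-warm.

The measure $J(x,y)=\pi(x)Q_x(y)$ factors into block measures $J_i$. Define
$$\omega_i=\tfrac12\sum_{x,y}\Big(\sqrt{J_i(x,y)}-\sqrt{J_i(y,x)}\Big)^2.$$
The stationary flow from $x$ to $y\ne x$ is $\min\{J(x,y),J(y,x)\}\le\sqrt{J(x,y)J(y,x)}$. Summing, the stationary probability that a step changes $x_1$ is at most $h\prod_i(1-\omega_i)$. The law of the chain stays $2$-warm, so a union bound gives
$$\tau_{\rm mix}(1/4,\pi_0)\ge\frac1{8h}\exp\Big(\sum_i\omega_i\Big). \tag{15}$$

Write $G(e^{2t})=e^{t+\beta(t)}$. Then $\beta$ is even and $\beta(0)=0$. For a single coordinate with energy $-ax$, put $\tilde h=he^{\beta(a)}$. Direct calculation gives
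$$\omega=\frac{\tilde h}{2\cosh a}\Big((1+\tilde he^{-a})^{-1/2}-(1+\tilde he^{a})^{-1/2}\Big)^2. \tag{16}$$
For $a=1$, this is at least $ch^3$.

**Part (a).** Take $f(x)=-\sum_{j\ge2}x_j$. By (15), the mixing time is at least $e^{ch^3d}/(8h)\ge cd^{1/3}$.

The test function $x_1$ shows that the spectral gap is at most $2h$. At the state $x=(1,\dots,1)$, equation (2) gives
$$\Delta(x,y)\le-ch\,\#\{j\ge2:y_j=-1\}.$$
The chain therefore leaves this state with probability at most $\mathbb E_xe^\Delta\le e^{-ch^2d}$. Using the indicator of this state as a test function bounds the gap by $2e^{-ch^2d}$. The smaller of the two bounds is at most $C\sqrt{(\log d)/d}$.

**Part (b).** Choose $t_0>0$ with $\beta(t_0)\ne0$. Use $\lfloor(d-1)/3\rfloor$ pairs $(\xi,\xi')$ with energy $t_0\xi(1+\xi')/2$. Give every remaining coordinate other than $x_1$ the field $a=1$.

Within a pair, the move $(1,1)\to(-1,-1)$ has $J_i$-mass of order $h^2$. The log-ratio of its reverse mass to its forward mass is $-\beta(t_0)+O(h)$. Each pair therefore has $\omega\ge ch^2$ for $h\le h_0$, where $h_0$ depends only on $G$. For $h>h_0$, the single coordinates have $\omega\ge ch_0h^2$. In both cases, (15) is at least $e^{ch^2d}/(8h)\ge c\sqrt d$.

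**Part (c).** Split coordinates $2,\dots,d$ into $\lceil\log d\rceil$ nearly equal groups, with fields $a=1,\dots,\lceil\log d\rceil$. If $h<1/d$, the claim follows directly from (15). Otherwise, some group has $he^a\in[1,e]$, and (16) gives $\omega\ge ch^2$ for each of its coordinates. Then (15) is at least
$$\frac{e^{ch^2d/\log d}}{8h}\ge c\sqrt{\frac d{\log d}}.\qquad∎$$
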